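\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\cF{{\mathcal F}}
\def\cL{{\mathcal L}}
\def\normal{{\sf N}}
\def\de{{\rm d}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}

\title{The Resolution Limit for Learning\\ Combinations of Sigmoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the parameter vectors of a combination of $k$ sigmoids in $\R^d$ can be estimated from polynomially many noisy observations, if the vectors are only assumed to be pairwise $\Delta$-separated. Let $\beta$ be the slope of the sigmoids. The covariates are either drawn from $\normal(0,\sigma^2I_d)$ or chosen adaptively in the ball of radius $\sigma\sqrt d$. We take $k$ and $d$ polynomially related and $\beta\sigma\ge1/\sqrt{\log k}$. In both models, polynomially many observations suffice if and only if $\beta\sigma\Delta=\Omega(1/\sqrt{\log k})$. If the product falls short by a growing factor $\lambda\le e^{\sqrt{\log k}}$, the optimal number of observations is $k^{\lambda^{2/3+o(1)}}$. With chosen covariates, these bounds are also attained in running time, by an algorithm that estimates Fourier coefficients of the gradient on a random subspace.
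\end{abstract}

\section{Introduction}

Recovering the hidden units of a network requires telling them apart. When two units have nearly the same weights, they respond almost identically to typical inputs, and a large group of such units can cancel almost exactly. One remedy is to probe the network with inputs of very large norm, which magnify small differences between weights. Such inputs do not occur in a random sample, and a system that answers queries may refuse them. It is therefore natural to ask which networks can be resolved by inputs of a given size.

We study this question in the regression model of \citet{IM}, in which a response $y\in\R$ depends on covariates $x\in\R^d$ through
\begin{align}\label{eq:model}
\E\{y\mid x\}=r(x)=\sum_{\ell=1}^k u_\ell\tanh(\beta\<w^\ell,x\>).
\end{align}
Ioannidis and Montanari observed that, far from the origin, the gradient of $r$ is typically either negligible or parallel to a single $w^\ell$. Suppose that the $w^\ell$ are linearly independent, with smallest singular value $\kappa$. Their algorithm recovers them from queries whose coordinates have size about $k^2/(\beta\kappa)$. From standard Gaussian covariates it needs a number of samples exponential in $d$, or in a power of $k$ after dimension reduction. Their work leaves open how much of this gap is due to the right to \emph{choose} the inputs, and how much is due to their \emph{size}.

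We answer this question without any assumption of linear independence. We require only that the vectors $\pm w^\ell$ be at distance at least $\Delta$ from each other, so $k$ may be much larger than $d$. If the coordinates of the inputs have size $\sigma$, the problem is governed by
\begin{align}\label{eq:lambda}
\lambda=\frac{1}{\beta\sigma\Delta\sqrt{\log k}}\,.
\end{align}
When the remaining parameters are polynomial in $k$, the results are as follows.
\begin{itemize}
\item If $\lambda=O(1)$, all parameters can be recovered in polynomial time from noisy queries of norm at most $\sigma\sqrt d$. Polynomially many samples from $\normal(0,\sigma^2I_d)$ also determine them.
\item If $\lambda\to\infty$, no method succeeds with polynomially many samples or adaptive queries, whatever its running time. This holds even for uniform mixtures of logistic classifiers.
\item Beyond the threshold, the optimal number of observations is $k^{\lambda^{2/3+o(1)}}$ in both models, as long as $\lambda\le e^{\sqrt{\log k}}$.
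\end{itemize}
The critical query radius thus has order $\sqrt{d/\log k}\,/(\beta\Delta)$, and the freedom to choose the inputs does not move the threshold.

At the critical radius, the arguments of two neighboring sigmoids typically differ by $o(1)$, so one cannot be saturated while the other stays active. Our algorithm isolates units in the frequency domain instead. A suitably windowed Fourier coefficient of $\nabla r$, taken at a high frequency, is either negligible or parallel to a single $w^\ell$.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} gives the assumptions and the algorithm, and Section~\ref{sec:main} the theorems. Section~\ref{sec:proof} analyzes the algorithm. The remaining proofs are in the appendices.

\section{Related Work}\label{sec:related}

Tensor and Hessian methods recover two-layer networks when the parameter vectors, or a fixed tensor power of them, are well conditioned \citep{JSA,Zhong,FVD}. Pairwise separation does not imply such a condition. For separated mixtures of linear classifiers under Gaussian covariates, \citet{CDV} give algorithms of complexity $d^{O(\log k/\Delta^2)}$ and $\mathrm{poly}(d)(k/\Delta)^{O(k)}$. \citet{DKS} prove superpolynomial lower bounds for statistical-query algorithms in that model. Our lower bound is information-theoretic and allows adaptive queries. \citet{GT} prove lower bounds for approximating $\tanh$ networks from point values, by a construction that relies on depth.

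The closest algorithmic result is due to \citet{Liu}. He recovers separated sums of arbitrary Lipschitz ridge functions from noisy queries in polynomial time. Earlier, \citet{CKM} learned ReLU networks from exact queries. Liu uses the fact that the spectrum of a ridge function lies on a line, and he locates these lines by a search in the style of \citet{KM}. We use both ideas. His model is more general than \eqref{eq:model}, but his queries come from a Gaussian whose width is a large polynomial in the problem parameters. We find the smallest width that works, up to a constant factor, and the cost of using a smaller one. This requires a different window, and it requires working at frequencies where the spectrum of the sigmoid is already very small.

Our threshold is an analogue of the $\sqrt{\log k}$ separation threshold for Gaussian mixtures \citep{RV}, and of thresholds in super-resolution \citep{Moitra}. \citet{HK} recover point sources from Fourier measurements at Gaussian frequencies of scale $\sqrt{\log k}/\Delta$. Several of our tools come from this literature. Windows built from powers of $\sinc$ appear in \citet{CKPS}, and Fourier tests for candidate centers in \citet{Qiao}. Our hard instances match moments by a pigeonhole argument, as in \citet{RV}. We then hide them in a random subspace, a standard device in lower bounds for noisy optimization \citep{Huang}.

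\section{Modeling Assumptions and Learning Algorithm}\label{sec:method}

\subsection{Modeling Assumptions}

For unit vectors $v,w$, let $\dist(v,w)=\min\{\|v-w\|,\|v+w\|\}$. Let $\cF$ be the class of functions \eqref{eq:model} with at most $k$ terms such that
\[
\|w^\ell\|=1,\qquad u_0\le u_\ell\le1,\qquad \dist(w^\ell,w^j)\ge\Delta\quad(\ell\ne j).
\]
Since $\tanh$ is odd, taking $u_\ell>0$ only fixes the orientation of $w^\ell$, and weights of both signs are covered. Responses are conditionally independent and satisfy $|y|\le M$. We consider two ways of obtaining them.
\begin{itemize}
\item \textbf{Value Oracle model at scale $\sigma$.} The learner chooses each $x$ adaptively, subject to $\|x\|\le\sigma\sqrt d$.
\item \textbf{Gaussian Covariates model at scale $\sigma$.} The covariates are i.i.d.\ $\normal(0,\sigma^2I_d)$.
\end{itemize}
An estimator \emph{$\eps$-recovers} $r$ if it returns one pair $(\hat u_\ell,\hat w^\ell)$ per unit, with $\|\hat w^\ell\|=1$, such that $|\hat u_\ell-u_\ell|\le\eps$ and $\|\hat w^\ell-w^\ell\|\le\eps$ after relabeling.

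Throughout, we assume that $k\ge3$ and
\begin{align}\label{eq:standing}
\beta\sigma\ge1/\sqrt{\log k}.
\end{align}
This includes the standard case $\beta=\sigma=1$. The learner knows $\beta,\sigma,\Delta$, the bounds $k,u_0,M$, and a number
\[
K\ge\max\{k,\ d,\ M,\ 1/u_0,\ 1/\Delta,\ 1/\eps\}.
\]
Running time counts operations on real numbers. In the algorithm and the proofs we rescale $x$ so that $\beta=1$; the letter $\sigma$ then stands for $\beta\sigma$. We also assume there that $K$ exceeds a large absolute constant, which affects only the constants in the theorems.

\subsection{Intuition Behind the Approach}\label{sec:intuition}

The derivative of the sigmoid has the Fourier representation
\begin{align}\label{eq:phi}
\tanh'(z)=\int_\R\phi(\omega)e^{i\omega z}\,\de\omega,\qquad \phi(\omega)=\frac{\omega}{2\sinh(\pi\omega/2)}\,.
\end{align}
The spectrum of $\nabla r$ therefore lies on the $k$ lines $\R w^\ell$. At distance $\Omega$ from the origin, these lines are about $\Omega\Delta$ apart, and they carry amplitude about $e^{-\pi\Omega/2}$.

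Heuristically, a budget of $e^{O(D)}$ observations can be used in two ways at once. First, it reveals frequencies up to $\Omega\approx D$. Second, it suffices to integrate $\nabla r$ against an oscillating window on a ball of dimension $D$. A random $D$-dimensional section of the ball of radius $\sigma\sqrt d$ has extent about $\sigma\sqrt D$ in any fixed direction. Across this section, neighboring units drift apart in phase by $\Omega\Delta\cdot\sigma\sqrt D$. A drift of order $\log k$ is enough to suppress $k$ competing units. This gives the condition
\[
\sigma\Delta D^{3/2}\gtrsim\log k,\qquad\text{that is,}\qquad D\gtrsim\lambda^{2/3}\log k .
\]
A Gaussian window that fits inside the section would lose the factor $\sqrt D$. The window defined next retains it.

\subsection{Gradient Estimation}

Let $C_0=10^4$, and let $C_1$ be a sufficiently large absolute constant. We do not optimize constants. Set
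\begin{gather}
m=\lceil2C_0\log K\rceil,\qquad D=\lceil C_1(1+\lambda^{2/3})\log K\rceil,\qquad \Omega=D/4,\label{eq:params}\\
s=\min\{\sigma/3,K\},\qquad P=s\sqrt D,\qquad \eta=K^{-C_0-10}.\nonumber
\end{gather}
With $\sinc t=(\sin t)/t$, define the profile $\psi$ and the window $W$ by
\begin{align}\label{eq:window}
\psi(t)=\sinc\Big(\frac t{4m}\Big)^{2m}\sinc\Big(\frac t{4D}\Big)^{2D},\qquad
W(\zeta)=\frac1{(2\pi)^D}\int_{\R^D}\psi(\|\mu\|)e^{-i\<\mu,\zeta\>}\,\de\mu .
\end{align}
The first factor of $\psi$ separates neighboring units. The second keeps $W$ small and suppresses the much stronger low frequencies. We show in Lemma~\ref{lem:window} that $W$ vanishes outside the unit ball.

Let $G\in\R^{d\times D}$ have i.i.d.\ $\normal(0,s^2)$ entries. For $\nu\in\R^D$, define the \emph{filtered gradient}
\begin{align}\label{eq:g}
g(\nu)=\frac1{\phi(\Omega)}\int W(\zeta)\,e^{-i\<\nu,\zeta\>}\,\nabla r(G\zeta)\,\de\zeta .
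\end{align}
This is a real vector, since $W$ and $\nabla r$ are even. By \eqref{eq:phi} and Fourier inversion,
\begin{align}\label{eq:coeff}
g(\nu)=\sum_\ell u_\ell\,a(\nu,w^\ell)\,w^\ell,\qquad
a(\nu,w)=\int_\R\frac{\phi(\omega)}{\phi(\Omega)}\,\psi\big(\|\nu-\omega G^{\top}w\|\big)\,\de\omega\ \ge0 .
\end{align}
We estimate \eqref{eq:g} by sampling $\zeta$ uniformly from the unit ball and replacing the gradient by averaged finite differences.

\subsection{Candidate Generation Algorithm}

Unit $\ell$ is visible at frequencies near $\Omega G^\top w^\ell$. The algorithm looks for these in the lattice
\[
\Lambda=\frac{2\log K}{\sqrt D}\,\Z^D,
\]
whose covering radius is $\log K$. The search also returns spurious frequencies, such as low ones at which many units contribute. The resulting candidates are removed by the following test.

\medskip\noindent\textbf{Test of a unit vector $v$.} Draw a fresh $G$, put $\nu=\Omega G^\top v$, and compute an estimate $\hat g$ of $g(\nu)$ to accuracy $\eta$. Report the value $\hat u=\|\hat g\|/a(\nu,v)$, and \emph{accept} if
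\begin{align}\label{eq:test}
\|\hat g\|\ge K^{-4}/2\qquad\text{and}\qquad\big\|\hat g/\|\hat g\|-v\big\|\le K^5\eta .
\end{align}
Call $G$ \emph{admissible} if $\|G\|\le\frac52s\sqrt d$. The oracle is never queried with an inadmissible $G$. In that case the test rejects and reports $0$.

\begin{algorithm}[t]
\caption{\textsc{FilteredCandidates}}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $G$, and stop if it is not admissible.
\STATE Find a list $\cL$ containing every $\nu\in\Lambda$ with $\|\nu\|\le K^3$ and $\|g(\nu)\|\ge K^{-4}/2$ (Lemma~\ref{lem:search}).
\STATE For each $\nu\in\cL$, estimate $g(\nu)$ to accuracy $\eta$. Normalize the nonzero estimates to obtain the candidates.
\STATE Test each candidate $O(\log(K|\cL|))$ times. Keep it if a majority of the tests accept, and attach to it the median of the reported values.
\STATE Return a maximal set of kept candidates with pairwise distances at least $\Delta/2$, with their values.
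\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

\subsection{Recovery under the Value Oracle and Gaussian Covariates Models}

In the next two theorems, $C$ is an absolute constant and $\lambda$ is given by \eqref{eq:lambda}.

\begin{theorem}\label{thm:oracle}
Assume $d\ge C(1+\lambda^{2/3})\log K$. In the Value Oracle model at scale $\sigma$, Algorithm~\ref{alg} $\eps$-recovers every $r\in\cF$ with probability at least $1-1/K$. Its number of oracle calls and its running time are at most
\[
K^{C(1+\lambda^{2/3})\log(2+\lambda)} .
\]
\end{theorem}

\begin{theorem}\label{thm:gauss}
In the Gaussian Covariates model at scale $\sigma$, least squares over a finite subset of $\cF$ $\eps$-recovers every $r\in\cF$ with probability at least $1-1/K$, provided that the number of samples is at least
\[
K^{C(1+\lambda^{2/3})} .
\]
\end{theorem}

For example, take $\beta=\sigma=1$. Both bounds are then polynomial even when the separation tends to zero as $1/\sqrt{\log k}$, and no query is longer than a typical standard Gaussian vector.

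Theorem~\ref{thm:gauss} concerns sample size only, since its estimator uses exhaustive search. The lower bounds of \citet{DKS} for a closely related model suggest that it cannot be made to run in polynomial time.

\subsection{Lower Bound and Threshold}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\lambda_0>0$ with the following property. Let $d\ge24\log k$, $u_0\le1/k$ and $M\ge1$. Suppose that either
\begin{itemize}
\item[(a)] $\lambda_0\le\lambda\le e^{\sqrt{\log k}}$ and $n\le k^{c(\lambda/\log\lambda)^{2/3}}$, or
\item[(b)] $\beta\sigma=1$, $\Delta=k^{-2}$, $k\ge240$ and $n\le c\,2^{(k/240)^{1/4}}$.
\end{itemize}
Consider any procedure that makes $n$ observations, in either model at scale $\sigma$, and outputs at most $k$ unit vectors. There is an $r\in\cF$, with equal weights summing to one and responses in $\{-1,1\}$, for which the following holds with probability at least $0.9$: every output $\hat w$ satisfies $|\<\hat w,w^\ell\>|\le1/2$ for all $\ell$.
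\end{theorem}

Part (b) shows that, for standard Gaussian covariates and inverse-polynomial separation, the sample size must be exponential in a power of $k$. Theorem~\ref{thm:oracle} solves the same instances in polynomial time once the scale is multiplied by $k^2$. The hard instances have linearly dependent parameter vectors, so they do not contradict the guarantees for tensor methods.

\begin{corollary}\label{cor}
Let $k\to\infty$ with $d=k^{\Theta(1)}$ and $M,1/u_0,1/\Delta,1/\eps\le k^{O(1)}$. Assume \eqref{eq:standing}, $u_0\le1/k$, $M\ge1$ and $\eps<1$. In either model, let $n_*$ be the least number of observations with which every $r\in\cF$ can be $\eps$-recovered with probability $2/3$. Then
\[
n_*=k^{O(1)}\qquad\Longleftrightarrow\qquad\lambda=O(1).
\]
If $\lambda\to\infty$ and $\lambda\le e^{\sqrt{\log k}}$, then $n_*=k^{\lambda^{2/3+o(1)}}$. In the Value Oracle model, both statements also hold for the optimal running time.
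\end{corollary}

The upper bounds follow from Theorems~\ref{thm:oracle} and~\ref{thm:gauss} with $K=k^{O(1)}$, and the lower bounds from Theorem~\ref{thm:lower}(a). If $\lambda>e^{\sqrt{\log k}}$, we first increase $\Delta$, which only shrinks $\cF$. The upper and lower bounds on $\log n_*/\log k$ differ by a factor $O(\log^{2/3}\lambda)$ for Gaussian covariates. We have not closed this gap, and we do not treat biases or unequal slopes.

\section{Proof of Theorem~\ref{thm:oracle}}\label{sec:proof}

We first record some consequences of \eqref{eq:params}. By \eqref{eq:standing}, we have $\lambda\le1/\Delta\le K$. Also $1/(s\Delta)\le3(1+\lambda)\sqrt{\log K}$ and $(1+\lambda^{2/3})^{3/2}\ge1+\lambda$. Hence
\[
P\Omega\Delta=\tfrac14s\Delta D^{3/2}\ge\tfrac1{12}C_1^{3/2}\log K.
\]
Choosing first $C_1$ and then $K$ large, we obtain
\begin{align}\label{eq:facts}
m\le D\le K,\qquad P\le K^{3/2},\qquad s^{-2}\le9\log K,\qquad P\Omega\Delta\ge100\,m .
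\end{align}
The hypothesis of Theorem~\ref{thm:oracle} gives $D\le d$. This is used only to show that $G$ is likely to be admissible.

\subsection{Concentration Results}

Let $V_D$ be the volume of the unit ball of $\R^D$. The three lemmas of this subsection are proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:window}
The window $W$ is real, even and continuous, and it vanishes outside the unit ball. Moreover, $V_D\|W\|_\infty/\phi(\Omega)\le e^{O(D)}$.
\end{lemma}

\begin{lemma}\label{lem:estimate}
Let $G$ be admissible and $\gamma\in(0,1)$. Each vector $\nabla r(G\zeta)$ with $\|\zeta\|\le1$, and each vector $g(\nu)$, can be estimated to accuracy $\gamma$ with failure probability $\gamma$. This takes $(e^D/\gamma)^{O(1)}$ operations and oracle calls, all of norm at most $\sigma\sqrt d$.
\end{lemma}

Call $G$ \emph{good for} a unit vector $v$ if, for every $\ell$,
\begin{align}\label{eq:good}
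\tfrac12P\|x\|\le\|G^\top x\|\le2P\|x\|\qquad\text{for all }x\in\mathrm{span}\{v,w^\ell\}.
\end{align}

\begin{lemma}\label{lem:good}
For any fixed $v$, the matrix $G$ is good for $v$ with probability at least $1-K^{-3}$. If $D\le d$, it is admissible with probability at least $1-K^{-3}$.
\end{lemma}

\subsection{Characterizing the Coefficients of the Filtered Gradient}

The next lemma shows that the combination \eqref{eq:coeff} has at most one significant term near the frequency $\Omega G^\top v$. Its proof is in Appendix~\ref{app:coeff}.

\begin{lemma}\label{lem:isolate}
Let $G$ be good for $v$, and let $\|\nu-\Omega G^\top v\|\le\log K$. Then:
\begin{itemize}
\item[(a)] if $\dist(v,w^\ell)\ge\Delta/2$, then $a(\nu,w^\ell)\le\eta/K$;
\item[(b)] $a(\nu,v)\ge K^{-3}$;
\item[(c)] if $\nu=\Omega G^\top v$, then $|a(\nu,w^\ell)-a(\nu,v)|\le K^{C_0}\|v-w^\ell\|$ for every $\ell$.
\end{itemize}
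\end{lemma}

Call a test of $v$ \emph{sound} if $G$ is good for $v$ and the test uses an estimate with $\|\hat g-g(\Omega G^\top v)\|\le\eta$. The following consequence of Lemma~\ref{lem:isolate} is also proved in Appendix~\ref{app:coeff}.

\begin{lemma}\label{lem:test}
A sound test of $v$ has the following properties.
\begin{itemize}
\item[(a)] If it accepts, then $\|v-w^\ell\|\le2K^5\eta$ for some $\ell$.
\item[(b)] If $\|v-w^\ell\|\le2K^5\eta$, then $|\hat u-u_\ell|\le\eps/2$.
\item[(c)] If $\|v-w^\ell\|\le4K^4\eta$, then it accepts.
\end{itemize}
\end{lemma}

\subsection{Candidate Search and Selection}

Scanning all relevant points of $\Lambda$ would take superpolynomial time. The next lemma, proved in Appendix~\ref{app:search}, avoids this.

\begin{lemma}\label{lem:search}
For admissible $G$, step 2 of Algorithm~\ref{alg} can be carried out with failure probability $K^{-3}$, using $\exp(O(D\log(2+\lambda)))$ operations and oracle calls.
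\end{lemma}

We now prove the theorem. By Lemma~\ref{lem:good}, the matrix drawn in step 1 is admissible and good for every $w^\ell$, except with probability $2K^{-2}$. Assume that this holds and that step 2 succeeds. By Lemma~\ref{lem:estimate}, we may also assume that all estimates in step 3 are accurate, at a further cost $K^{-3}$ in probability.

Fix $\ell$, and let $\nu_\ell$ be a point of $\Lambda$ nearest to $\Omega G^\top w^\ell$. Then $\|\nu_\ell\|\le2P\Omega+\log K\le K^3$. Apply Lemma~\ref{lem:isolate}(a,b) with $v=w^\ell$. It gives
\[
\|g(\nu_\ell)-b_\ell w^\ell\|\le\eta,\qquad\text{where } b_\ell=u_\ell\,a(\nu_\ell,w^\ell)\ge K^{-4}.
\]
Hence $\nu_\ell\in\cL$. For nonzero vectors $x,x'$ we have
\begin{align}\label{eq:normalize}
\Big\|\frac x{\|x\|}-\frac{x'}{\|x'\|}\Big\|\le\frac{2\|x-x'\|}{\max\{\|x\|,\|x'\|\}}\,.
\end{align}
The candidate produced by $\nu_\ell$ is therefore within $4K^4\eta$ of $w^\ell$.

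Now condition on the candidates. The tests are independent, and each is sound with probability at least $0.9$. By Hoeffding's inequality, a strict majority of the tests of every candidate are sound, except with probability $K^{-3}$. On this event, Lemma~\ref{lem:test}(c) shows that the candidate produced by each $\nu_\ell$ is kept. Conversely, every kept candidate is accepted by some sound test. By Lemma~\ref{lem:test}(a), it lies within $2K^5\eta\le\min\{\eps,\Delta/10\}$ of some $w^\ell$. By Lemma~\ref{lem:test}(b), its median value is within $\eps$ of $u_\ell$. Step 5 thus returns exactly one accurate pair per unit.

The total failure probability is below $1/K$. The size of $\cL$ is bounded by the running time of the search, and each estimate costs $(e^D|\cL|)^{O(1)}$. The total cost is $\exp(O(D\log(2+\lambda)))$, as claimed. \qed

\appendix

\section{Proofs of the Concentration Results}\label{app:conc}

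The function $\phi$ is even, decreases on $[0,\infty)$, and has $\phi(0)=1/\pi$. We will also use
\begin{align}\label{eq:logphi}
|(\log\phi)'(\omega)|=\Big|\frac1\omega-\frac\pi2\coth\frac{\pi\omega}2\Big|\le\frac\pi2\,.
\end{align}

\subsection{Proof of Lemma~\ref{lem:window}}

Since $0\le\psi(t)\le\min\{1,(4D/t)^{2D}\}$, polar coordinates give
\[
\int\psi(\|\mu\|)\,\de\mu\le V_D(4D)^D\Big(1+D\int_1^\infty t^{-D-1}\de t\Big)=2V_D(4D)^D .
\]
So $W$ is continuous, and it is real and even by symmetry. Using $V_D\le(2\pi e/D)^{D/2}$, we get $V_D\|W\|_\infty\le2(4e)^D$. By \eqref{eq:logphi}, $1/\phi(\Omega)\le\pi e^{\pi D/8}$. This proves the bound.

The function $\psi$ is even and entire, and $|\psi(t)|\le e^{|\mathrm{Im}\,t|}$ because $\sinc$ satisfies the same bound. For $z\in\mathbb C^D$, put $Q=\sum_jz_j^2$. Then $\psi(\sqrt Q)$ is entire in $z$, and
\[
2(\mathrm{Im}\sqrt Q)^2=|Q|-\mathrm{Re}\,Q\le2\|\mathrm{Im}\,z\|^2 .
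\]
Thus $|\psi(\sqrt Q)|\le e^{\|\mathrm{Im}\,z\|}$. By the Paley--Wiener--Schwartz theorem \citep[Theorem~7.3.1]{Hor}, an entire function with this bound is the Fourier transform of a distribution supported in the unit ball. \qed

\subsection{Proof of Lemma~\ref{lem:estimate}}

Since $|\tanh''|\le1$, the quotient $(r(x+he_i)-r(x))/h$ is within $kh$ of $\partial_ir(x)$. For $x=G\zeta$ and $h\le s/2$, both points have norm at most $3s\sqrt d\le\sigma\sqrt d$. Take $h=\gamma/K^3$ and average $(K/\gamma)^{O(1)}$ responses at each point. Hoeffding's inequality and $K\le e^D$ give the first claim.

The vector $g(\nu)$ is the mean of
\[
V_D\,W(\zeta)\cos\<\nu,\zeta\>\,\nabla r(G\zeta)/\phi(\Omega)
\]
for $\zeta$ uniform in the unit ball. By Lemma~\ref{lem:window}, this vector has norm at most $e^{O(D)}$. The second claim follows from Hoeffding's inequality and the first claim, applied with a parameter $(\gamma/e^D)^{O(1)}$.

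The values of $W$ and of $a(\nu,v)$ are explicit integrals. After passing to polar coordinates they involve at most two variables. Quadrature computes them to the required inverse-polynomial accuracy within the same budget. \qed

\subsection{Proof of Lemma~\ref{lem:good}}

Let $A$ be an $i\times j$ standard Gaussian matrix with $i\ge j$. Each of the events
\[
\sigma_{\max}(A)>\sqrt i+\sqrt j+t,\qquad \sigma_{\min}(A)<\sqrt i-\sqrt j-t
\]
has probability at most $e^{-t^2/2}$ \citep[Theorem~II.13]{DS}. Apply this with $t=\sqrt D/4$ to the restriction of $G^\top/s$ to each span in \eqref{eq:good}. The total failure probability is at most $2ke^{-D/32}\le K^{-3}$. For admissibility, apply it to $G/s$ with $t=\sqrt D/2$. \qed

\section{Coefficients of the Filtered Gradient}\label{app:coeff}

\subsection{Proof of Lemma~\ref{lem:isolate}}

We have $|\sinc t|\le\exp(-\min\{t^2,4\}/6)$. For $|t|\le2$ this follows from the product formula for the sine, and for $|t|\ge2$ from $|\sinc t|\le1/2$. Since also $|\sinc'|\le1$, we obtain for $t\ge0$
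\begin{align}\label{eq:chi}
\max\{\psi(t),|\psi'(t)|\}\le\Big|\sinc\frac t{4D}\Big|^D\le\chi(t):=\exp\Big(-\min\Big\{\frac{t^2}{96D},\frac{2D}3\Big\}\Big).
\end{align}
If $t\ge8m$, the first factor of $\psi$ improves this to $\psi(t)\le4^{-m}\chi(t)$.

Write $z=z(\omega)=\big||\omega|-\Omega\big|$. We first show that
\begin{align}\label{eq:envelope}
\int_\R(1+2P|\omega|)\,\frac{\phi(\omega)}{\phi(\Omega)}\,\chi(Pz/4)\,\de\omega\le K^{C_0}.
\end{align}
Suppose $|\omega|\le\Omega$. Then $\phi(\omega)/\phi(\Omega)\le e^{\pi z/2}$ by \eqref{eq:logphi}, and $\pi z/2\le\pi D/8<2D/3$. Using $P^2=s^2D$ and \eqref{eq:facts}, we get
\[
\frac{\phi(\omega)}{\phi(\Omega)}\chi(Pz/4)\le\sup_{z\ge0}\exp\Big(\frac{\pi z}2-\frac{s^2z^2}{1536}\Big)=e^{96\pi^2/s^2}\le K^{9000}.
\]
Suppose instead $|\omega|>\Omega$. Then $\phi(\omega)/\phi(\Omega)\le(1+z)e^{-\pi z/2}$, because $\sinh(x+y)\ge e^y\sinh x$ for $x,y\ge0$. Since $\Omega\le K$ and $P\le K^{3/2}$, these two bounds give \eqref{eq:envelope}.

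\emph{Part (a).} The distance from $v$ to the line $\R w^\ell$ is at least $\dist(v,w^\ell)/\sqrt2\ge\Delta/3$. Both vectors have unit norm, so
\[
\|\Omega v-\omega w^\ell\|\ge\max\{\Omega\Delta/3,\ z\}.
\]
By \eqref{eq:facts}, $P\Omega\Delta/12\ge8m\ge\log K$. Together with \eqref{eq:good}, this gives
\[
\|\nu-\omega G^\top w^\ell\|\ge\tfrac12P\|\Omega v-\omega w^\ell\|-\log K\ge\tfrac14P\|\Omega v-\omega w^\ell\|\ge\max\{8m,\ Pz/4\}.
\]
Hence $a(\nu,w^\ell)\le4^{-m}K^{C_0}\le\eta/K$, by \eqref{eq:envelope} and the choice of $m$.

\emph{Part (b).} The integrand in \eqref{eq:coeff} is nonnegative, so we may restrict to $\omega\in[\Omega-K^{-2},\Omega]$. On this interval $\phi(\omega)\ge\phi(\Omega)$, and the argument $t$ of $\psi$ is at most $\log K+2PK^{-2}\le2\log K$. Since $\sinc x\ge e^{-x^2/4}$ for $|x|\le1$, we have $\psi(t)\ge e^{-t^2/(16m)}\ge K^{-1}$. Thus $a(\nu,v)\ge K^{-3}$.

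\emph{Part (c).} The arguments of $\psi$ in the two integrals are $\|G^\top(\Omega v-\omega w^\ell)\|$ and $\|G^\top(\Omega v-\omega v)\|$. By \eqref{eq:good}, both are at least $Pz/2$, and they differ by at most $2P|\omega|\,\|v-w^\ell\|$. The claim follows from the mean value theorem, \eqref{eq:chi} and \eqref{eq:envelope}. \qed

\subsection{Proof of Lemma~\ref{lem:test}}

Put $\nu=\Omega G^\top v$. At most one index $\ell$ has $\dist(v,w^\ell)<\Delta/2$. If there is none, Lemma~\ref{lem:isolate}(a) gives $\|\hat g\|\le2\eta$. The test then rejects, and all three statements hold vacuously. Otherwise, the same lemma gives
\begin{align}\label{eq:oneterm}
\|\hat g-u_\ell\,a(\nu,w^\ell)\,w^\ell\|\le2\eta .
\end{align}
The coefficient of $w^\ell$ here is nonnegative. By \eqref{eq:normalize},
\begin{align}\label{eq:direction}
\|\hat g\|\ge K^{-4}/2\quad\Longrightarrow\quad\big\|\hat g/\|\hat g\|-w^\ell\big\|\le8K^4\eta .
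\end{align}
Combined with \eqref{eq:test}, this proves (a).

If $\|v-w^\ell\|\le2K^5\eta$, then \eqref{eq:oneterm} and Lemma~\ref{lem:isolate}(c) yield
\[
\big|\|\hat g\|-u_\ell\,a(\nu,v)\big|\le2K^{C_0+5}\eta+2\eta\le3K^{-5}.
\]
Dividing by $a(\nu,v)\ge K^{-3}$ gives $|\hat u-u_\ell|\le3K^{-2}\le\eps/2$, which is (b). The same bound shows that $\|\hat g\|\ge K^{-4}/2$. So (c) follows from \eqref{eq:direction}, because $12K^4\le K^5$. \qed

\section{Proof of Lemma~\ref{lem:search}}\label{app:search}

Let $T=\pi\sqrt D/\log K$, so that $\Lambda=(2\pi/T)\Z^D$. Consider the periodic function
\[
H(\zeta)=\frac{T^D}{\phi(\Omega)}\sum_{\zeta'\in\zeta+T\Z^D}W(\zeta')\,\nabla r(G\zeta').
\]
With respect to the uniform probability measure on $[0,T]^D$, its Fourier coefficient at $\nu\in\Lambda$ is exactly $g(\nu)$.

Only points $\zeta'$ in the unit ball contribute to the sum. The cubes of side $T$ centered at these points have disjoint interiors and lie in the ball of radius $1+T\sqrt D/2\le T\sqrt D$. There are therefore at most $V_DD^{D/2}=e^{O(D)}$ such points. The same count in dimension $j\le D$ gives $V_jD^{j/2}=e^{O(D)}$, so they can be enumerated one coordinate at a time. By Lemma~\ref{lem:window},
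\[
\sup_\zeta\|H(\zeta)\|\le k\,(T\sqrt D)^D\,\frac{V_D\|W\|_\infty}{\phi(\Omega)}\le B,\qquad B=\exp\big(O(D\log(2+\lambda))\big),
\]
where we used $T\sqrt D=O(1+\lambda^{2/3})$. By Lemma~\ref{lem:estimate}, $H$ can be evaluated to accuracy $\gamma$, with failure probability $\gamma$, at cost $(B/\gamma)^{O(1)}$.

We now run the search of \citet{KM}. For a prefix $\alpha=(\nu_1,\dots,\nu_j)$, let $\mathcal E(\alpha)$ be the sum of $\|g(\nu)\|^2$ over all $\nu\in\Lambda$ that begin with $\alpha$. Parseval's identity in the last $D-j$ variables gives
\[
\mathcal E(\alpha)=\E\big\{\<H(b,c),H(b',c)\>\cos\<\alpha,b-b'\>\big\},
\]
where $b,b'\in[0,T]^j$ and $c\in[0,T]^{D-j}$ are independent and uniform. Put $\theta=K^{-4}/2$. Sampling estimates $\mathcal E(\alpha)$ to within $\theta^2/4$ at cost $B^{O(1)}$, with failure probability any fixed inverse power of $B$.

Start from the empty prefix. At each level, extend every retained prefix by each lattice coordinate of absolute value at most $K^3$. There are at most $K^4$ such values. Retain an extension if its estimated energy is at least $\theta^2/2$.

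Suppose that all estimates are accurate. Then every prefix of a required $\nu$ is retained. Every retained prefix has energy at least $\theta^2/4$, and the energies at one level sum to at most $B^2$. So at most $4B^2/\theta^2$ prefixes are retained per level. The search makes $B^{O(1)}$ estimates, and a union bound completes the proof. \qed

\section{Proof of Theorem~\ref{thm:gauss}}

Let $\|\cdot\|_t$ denote the norm of $L^2(\normal(0,t^2I_d))$. The points $G\zeta$ in \eqref{eq:g} are Gaussian at scales smaller than $\sigma$. In high dimension, their laws are nearly singular with respect to that of the covariates. The next lemma nevertheless transfers error bounds from the larger scale to the smaller ones.

\begin{lemma}\label{lem:monotone}
Let $F(x)=\sum_jb_j\tanh\<v^j,x\>$, with real coefficients $b_j$ and unit vectors $v^j$. Then $\|F\|_t$ is nondecreasing in $t$.
\end{lemma}

\begin{proof}
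Let $Z\sim\normal(0,1)$, and let $c_n(t)=\E\{\tanh(tZ)\mathrm{He}_n(Z)\}$, where $\mathrm{He}_n$ is the $n$th monic Hermite polynomial. The Hermite expansion gives
\[
\|F\|_t^2=\sum_{n\ge0}\frac{c_n(t)^2}{n!}\,\Big\|\sum_jb_j(v^j)^{\otimes n}\Big\|^2 .
\]
Integrating \eqref{eq:phi} shows that $\tanh z=\int_0^\infty\sin(\omega z)/\sinh(\pi\omega/2)\,\de\omega$. Also $\E\{e^{i\theta Z}\mathrm{He}_n(Z)\}=(i\theta)^ne^{-\theta^2/2}$. Hence $c_n(t)=0$ for even $n$, while for odd $n$
\[
|c_n(t)|=\int_0^\infty\frac{\theta^ne^{-\theta^2/2}}{t\sinh(\pi\theta/(2t))}\,\de\theta .
\]
The denominator decreases in $t$, so every term of the series is nondecreasing.
\end{proof}

\begin{lemma}\label{lem:identify}
Let $\delta=e^{-C_2D}$, where $C_2$ is a large absolute constant. If $r,r'\in\cF$ and $\|r-r'\|_\sigma\le\delta$, then the parameters of $r'$ $\eps$-recover $r$.
\end{lemma}

\begin{proof}
Let $F=r-r'$ and $0<t\le s$. Both $|\<x,\nabla F(x)\>|$ and $|\mathrm{tr}\,\nabla^2F(x)|$ are at most $2k$. Gaussian integration by parts and Lemma~\ref{lem:monotone} give, for $x\sim\normal(0,t^2I_d)$,
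\[
t^2\,\E\|\nabla F(x)\|^2=\E\big\{F(x)\big(\<x,\nabla F(x)\>-t^2\,\mathrm{tr}\,\nabla^2F(x)\big)\big\}\le2k(1+t^2)\|F\|_t\le4K^3\delta .
\]
Let $g$ and $g'$ be the filtered gradients of $r$ and $r'$, formed with the same $G$. We have $G\zeta\sim\normal(0,s^2\|\zeta\|^2I_d)$, and the integral of $1/\|\zeta\|$ over the unit ball is at most $2V_D$. Therefore
\[
\E_G\sup_\nu\|g(\nu)-g'(\nu)\|\le\frac{2V_D\|W\|_\infty}{s\,\phi(\Omega)}\sqrt{4K^3\delta}\le\frac\eta2\,,
\]
by Lemma~\ref{lem:window} and the choice of $C_2$.

Fix a parameter vector $v=w^\ell$ of $r$. By Markov's inequality and Lemma~\ref{lem:good}, some $G$ is good for $v$ with respect to both networks and satisfies $\sup_\nu\|g(\nu)-g'(\nu)\|\le\eta$. Apply the criterion \eqref{eq:test} to $\hat g=g'(\Omega G^\top v)$. No oracle is called, so admissibility plays no role, and this test is sound for both networks.

By Lemma~\ref{lem:test}(c) for $r$, the test accepts. By Lemma~\ref{lem:test}(a) for $r'$, some parameter vector of $r'$ is within $2K^5\eta\le\min\{\eps,\Delta/10\}$ of $w^\ell$. By Lemma~\ref{lem:test}(b), the two corresponding weights are both within $\eps/2$ of $\hat u$. The same argument applies with $r$ and $r'$ exchanged, and separation makes the correspondence a bijection.
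\end{proof}

It remains to find $r'\in\cF$ with $\|r-r'\|_\sigma\le\delta$. Letting $t\to\infty$ in Lemma~\ref{lem:monotone}, we get for unit vectors $w,w'$
\[
\|\tanh\<w,\cdot\>-\tanh\<w',\cdot\>\|_\sigma^2\le\frac4\pi\arccos\<w,w'\>\le2\|w-w'\|.
\]
So $\cF$ contains a $\delta/2$-net, for the norm $\|\cdot\|_\sigma$, of cardinality $\exp(O(kd\log(K/\delta)))$.

The squared loss $(y-r'(x))^2$ is at most $4K^2$. By Hoeffding's inequality, $(K/\delta)^{O(1)}$ samples bring all empirical risks on the net within $\delta^2/4$ of their means, with probability $1-1/K$. The risk of $r'$ equals $\|r-r'\|_\sigma^2$ plus a constant. The empirical minimizer therefore satisfies $\|r-r'\|_\sigma^2\le\delta^2/4+\delta^2/2$, and Lemma~\ref{lem:identify} applies. Finally, $(K/\delta)^{O(1)}=K^{O(1+\lambda^{2/3})}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{A Separated Mixture That Is Almost Zero}

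\begin{lemma}\label{lem:flat}
Let $1\le q\le p$ be integers, and put
\[
N=\big\lceil40p^3(6p/q)^q\big\rceil,\qquad\alpha=2\Delta N^{1/q}.
\]
If $\alpha\le1$, there are unit vectors $v^1,\dots,v^{k'}\in\R^{q+1}$, with $1\le k'\le N$ and $\dist(v^i,v^j)\ge\Delta$ for $i\ne j$, such that the function $r_0(x)=\frac1{k'}\sum_i\tanh\<v^i,x\>$ satisfies
\[
|r_0(x)|\le2^{1-p}\qquad\text{whenever }\|x\|\le1/(4\alpha).
\]
\end{lemma}

\begin{proof}
The number of monomials of degree at most $p$ in $q+1$ variables is $J=\binom{p+q+1}{q+1}\le2p(6p/q)^q$. Put $N_0=20p^2J$, so that $N_0\le N$.

A maximal $\Delta$-separated subset of the ball of radius $\alpha/2$ in $\R^q$ has at least $(\alpha/(2\Delta))^q=N$ points. Choose $N_0$ of them, $z_1,\dots,z_{N_0}$, and lift them to the unit vectors $\tilde v^i=(\sqrt{1-\|z_i\|^2},z_i)$. For $i\neq j$ we have $\|\tilde v^i-\tilde v^j\|\ge\Delta$ and $\|\tilde v^i+\tilde v^j\|\ge\sqrt3>\Delta$. We can write $\tilde v^i=e_1+\alpha b_i$ with $\|b_i\|\le1$.

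To each $S\subseteq[N_0]$, associate the vector of sums $\sum_{i\in S}Q(b_i)$, where $Q$ ranges over the $J$ monomials. This vector lies in $[-N_0,N_0]^J$. Cover this cube by at most $(3N_0/\gamma)^J$ cells of side $\gamma=(2\sqrt{q+1})^{-p}$. Since $J\le2^{2p+1}$, we have
\[
\log_2(3N_0/\gamma)\le7+4p+2p^2<20p^2.
\]
There are thus fewer than $2^{N_0}$ cells, and two distinct subsets share a cell. Their difference gives signs $\epsilon_i\in\{0,\pm1\}$, not all zero, with $|\sum_i\epsilon_iQ(b_i)|\le\gamma$ for every $Q$. Let the $v^i$ be the nonzero vectors among the $\epsilon_i\tilde v^i$.

Now let $\|\alpha x\|\le1/4$. Since $|\tanh|\le1$ on the strip $|\mathrm{Im}\,z|\le\pi/4$, the Taylor coefficients $t_j$ of $\tanh$ at the real point $x_1$ satisfy $|t_j|\le(4/\pi)^j$. We have
\[
r_0(x)=\sum_{j\ge0}t_j\cdot\frac1{k'}\sum_i\epsilon_i\<b_i,\alpha x\>^j .
\]
For $j\le p$, the inner sum is at most $\gamma\|\alpha x\|_1^j\le2^{-p}4^{-j}$ in absolute value. For $j>p$, it is at most $k'4^{-j}$. Hence
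\[
|r_0(x)|\le2^{-p}\sum_{j\ge0}\pi^{-j}+\sum_{j>p}\pi^{-j}\le2^{1-p}.\qedhere
\]
\end{proof}

\subsection{Hiding the Mixture}

\begin{lemma}\label{lem:hide}
Let $d\ge24\log k$, $u_0\le1/k$ and $M\ge1$. In the notation of Lemma~\ref{lem:flat}, suppose that
\begin{align}\label{eq:conditions}
N\le k,\qquad\alpha\le1,\qquad12\,\alpha\sigma\sqrt p\le1 .
\end{align}
Then the conclusion of Theorem~\ref{thm:lower} holds for every $n\le2^p/100$.
\end{lemma}

\begin{proof}
The bound $N\le k$ implies $k\ge240$ and $q\le\log k$, so $q+1\le d$. Let $U\in\R^{d\times(q+1)}$ be a uniformly random matrix with orthonormal columns. Put $r(x)=r_0(U^\top x)$, which belongs to $\cF$, and let $y\in\{-1,1\}$ have mean $r(x)$.

Consider the null experiment, in which the procedure receives independent fair signs as responses. Its covariates $x^{(1)},\dots,x^{(n)}$ and its outputs are then independent of $U$. In both models,
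\[
\E\exp\big(\|U^\top x^{(i)}\|^2/(4\sigma^2)\big)\le2^{(q+1)/2}.
\]
For Gaussian covariates, this is the moment generating function of a chi-squared variable. For a fixed query of norm at most $\sigma\sqrt d$, it follows from the Gaussian case by rotation invariance and Jensen's inequality, applied to the squared length of the Gaussian vector. By Markov's inequality,
\[
\prob\big\{\|U^\top x^{(i)}\|>3\sigma\sqrt p\big\}\le2^pe^{-9p/4}\le2^{-p}.
\]
Since $3\sigma\sqrt p\le1/(4\alpha)$ and $|r|\le1$, Lemma~\ref{lem:flat} gives $\E|r(x^{(i)})|\le3\cdot2^{-p}$ in the null experiment.

Couple the true and null experiments one response at a time. As long as they agree, they use the same covariate $x^{(i)}$, and the next responses differ with conditional probability $|r(x^{(i)})|/2$. They therefore ever disagree with probability at most $\frac32n2^{-p}\le0.015$.

In the null experiment, each $w^\ell=Uv^\ell$ is uniform on the sphere and independent of the outputs. The standard bound on spherical caps gives $\prob\{|\<\hat w,w^\ell\>|>1/2\}\le2e^{-d/8}$. The union over all pairs has probability at most $2k^2e^{-d/8}\le2/k\le0.01$. The conclusion thus holds on average over $U$, and hence for some fixed $U$.
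\end{proof}

\subsection{Choice of Parameters}

For part (a), write $L=\log k$, so that $1/(\sigma\Delta)=\lambda\sqrt L$. For a small absolute constant $c_1$, take
\[
q=\Big\lfloor\frac L{2\log\lambda}\Big\rfloor,\qquad p=\Big\lfloor c_1\Big(\frac q{\sigma\Delta}\Big)^{2/3}\Big\rfloor .
\]
The constant $\lambda_0$ is chosen after $c_1$. Since $\sqrt L\ge\log\lambda\ge\log\lambda_0$, the number $L$ is large as well. We then have
\[
q\ge\frac L{4\log\lambda}\ge\frac{\sqrt L}4,\qquad p=\Theta\big(L(\lambda/\log\lambda)^{2/3}\big).
\]
For $\lambda_0$ large, it follows that $q\le L\le p$ and $6p/q\le\lambda$. In particular, $p\le\lambda L\le e^{2\sqrt L}$. Consequently,
\[
N\le41p^3\lambda^q\le41e^{6\sqrt L}\sqrt k\le k,\qquad N^{1/q}\le(41p^3)^{1/q}\,\frac{6p}q\le C'\,\frac pq\,,
\]
where $C'=246e^{24}$. Hence
\[
12\,\alpha\sigma\sqrt p\le24C'\sigma\Delta\,p^{3/2}/q\le24C'c_1^{3/2}\le1
\]
for $c_1$ small. By \eqref{eq:standing}, $\sigma\sqrt p\ge\sigma\sqrt L\ge1$, so $\alpha\le1$ as well. Thus \eqref{eq:conditions} holds, and Lemma~\ref{lem:hide} proves (a).

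For part (b), take $q=1$ and $p=\lfloor(k/240)^{1/4}\rfloor$. Then $N=240p^4\le k$, $\alpha\le2/k$, and $12\alpha\sqrt p\le24k^{-7/8}\le1$. So \eqref{eq:conditions} holds again, and Lemma~\ref{lem:hide} proves (b). \qed

\end{document}
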